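# STOCHASTIC SEARCH FOR THE MAXIMUM OF A UNIMODAL FUNCTION, WITH AND WITHOUT GUESSING

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $f$ be a real function on a convex body $D\subset\mathbb R^d$, with volume scaled so that $D$ has volume 1. We assume throughout that $f$ is *unimodal*, meaning that every set $\{f>\ell\}$ is convex, and that it has *no plateaus*, meaning that every set $\{f=\ell\}$ has volume 0. For $0<v<1$ let $K_v$ be a set $\{f>\ell\}$ of volume $v$; for $v\ge1$ put $K_v=D$.

In the search studied by Barankin [1], the computer combines the values it has found with general knowledge of $f$. It obtains a set $A$ of points known not to exceed the current estimate $T$ of the maximum. It gives every point outside $A$ a minimum probability, and may spend the remaining probability on guesses. On a finite domain, Barankin proves convergence whenever these minima have a divergent sum, however bad the guesses. He notes that his bounds do not use the general knowledge, and suggests letting the minimum depend on the size of $A$.

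We take the general knowledge to be unimodality. Then $T$ is the largest value found. Call $z$ *better* than $y$ if $f(z)>f(y)$, and let $Z_y$ be the set of evaluated points better than $y$. An evaluated point $y$ *excludes* $x$ if

$$y\in\operatorname{conv}(\{x\}\cup Z_y).\tag{1.1}$$

This forces $f(x)\le f(y)$. Conversely, suppose $x$ is not excluded, and give it a value above $T$. The convex hulls of the points with value at least $\ell$ then define a unimodal function agreeing with the data. So $A$ is exactly the set of excluded points. The other points are called *live*.

A *draw* is an evaluation at a uniformly distributed live point; this makes the minimum probability as large as possible. A *guess* is an evaluation at a point chosen by any other rule. Let $\sigma_\varepsilon$ be the number of draws made until some evaluated point lies in $K_\varepsilon$. Guesses are not charged. Until then each draw hits $K_\varepsilon$ with probability at least $\varepsilon$, so $E\sigma_\varepsilon\le1/\varepsilon$ whatever the guesses. Our question is this: *how fast is the search, and is its speed, like its convergence, immune to guessing?*

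Without guesses, $E\sigma_\varepsilon\le C_d\log(e/\varepsilon)$ for all $D$ and $f$. At a nondegenerate interior maximum, $E\sigma_\varepsilon\sim\gamma_d\log(1/\varepsilon)$, where $\gamma_d$ depends only on $d$ and

$$\lim_{d\to\infty}\gamma_d^{1/d}=\varphi^{5/2}=3.3301\ldots,\qquad \varphi=\tfrac12(1+\sqrt5).\tag{1.2}$$

With guesses, the cost remains polylogarithmic if $d\le2$. If $d\ge3$, a bounded number of free guesses before each draw can raise it to nearly $\varepsilon^{-(1-2/d)}$, for a linear function and a guessing rule that depend on $\varepsilon$.

The search without guesses is essentially the RankOpt algorithm of Malherbe and Vayatis [2] for convex rankings. Their general bounds place it between blind search, of cost $1/\varepsilon$, and pure adaptive search [3], which has cost $1+\log(1/\varepsilon)$ but must sample from the unknown set $\{f>T\}$. We close that gap for unimodal functions. For Lipschitz exclusion, a geometric rate is known when $f$ falls off linearly from its maximum [4]. The inference-dimension method [5] does not apply here when $d\ge2$, since points in convex position never exclude one another. Other comparison methods depend much better on $d$ for smooth, strongly concave functions [6]; our subject is Barankin's process. The idea of testing an algorithm against apparently helpful changes comes from semi-random models [7].

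The three results are Theorems 1, 2 and 3, which close sections 2, 3 and 4. Section 5 records what remains undetermined.

## 2. GEOMETRIC CONVERGENCE IN THE ABSENCE OF GUESSING

Let points *arrive* according to a Poisson process of unit intensity on $D\times(0,\infty)$. Evaluate an arrival if it is live, and reject it otherwise. The evaluated points are then successive draws. Let $V(t)$ be the live volume at time $t$, and let $\tau$ be the time of the first arrival in $K_\varepsilon$. Since $V$ decreases,

$$E\sigma_\varepsilon=\int_0^\infty E[V(t);\tau>t]\,dt\le\int_0^{1/\varepsilon}EV(t)\,dt+\frac{EV(1/\varepsilon)}{\varepsilon}.\tag{2.1}$$

We shall show that $EV(t)\le C/t$. The difficulty is that a rejected arrival supplies no information.

Almost surely any $d+1$ arrivals are affinely independent. Hence

(2.2) *a point that excludes a new arrival has at least $d$ better points already evaluated.*

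In particular, the first $d+1$ arrivals in any $K_v$ are all evaluated.

We also need a bound on early arrivals. Let $v_j=v_0\Lambda^j$ and $t_j=\alpha/v_j$, and let $N_j$ count the arrivals in $K_{v_j}$ up to time $t_j$. For a finite set $J$ of indices and $1\le\omega\le\Lambda/2$,

$$P\{N_j\ge n\text{ for all }j\in J\}\le\left(e^{2\alpha\omega}\omega^{-n}\right)^{|J|}.\tag{2.3}$$

Indeed, a point lying in at least $i$ of the sets $K_{v_j}\times(0,t_j]$, $j\in J$, lies in $K_{v_j}\times(0,t_{j+i-1}]$ for some $j\in J$. Such points have measure at most $|J|\alpha\Lambda^{1-i}$. Therefore

$$E\,\omega^{\sum_J N_j}\le\exp\Big(|J|\alpha\sum_{i\ge1}\omega^i\Lambda^{1-i}\Big)\le e^{2\alpha\omega|J|},$$

and Markov's inequality gives (2.3).

Now fix $t$. We shall choose constants $\Lambda$, $r\le1$ and $\lambda\ge2d+2$, in that order, depending only on $d$. Put $\alpha=\Lambda^{-3/4}$ and $v_0=\alpha\Lambda/(2t)$. For each $j\ge0$ with $v_j<1$ we make a trial in the time interval $(t_j/2,\Lambda t_j/2]$. These intervals are disjoint and end by time $t$.

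For the $j$-th trial write $K=K_{v_j}$. By John's theorem there are affine coordinates in which $B\subset\overline K\subset dB$, where $B$ is the unit ball. Choose an $r/4$-net of $\lambda B$ with at most $(9\lambda/r)^d$ points. A *tube* is the convex hull of two balls of radius $r/4$ centered at net points at least $\lambda/4$ apart. The trial *succeeds* if:

(a) $N_j\le1$;

(b) $K$ receives $d+1$ arrivals by time $\Lambda t_j/2$;

(c) the set $Z$ of its first $d+1$ arrivals has a ball of radius $r$ in its convex hull;

(d) every tube contained in $D$ receives an arrival outside $K$ during $(t_j/2,t_j]$.

*After a successful trial, every $x\in D$ with $|x|\ge\lambda$ is excluded.* Let $o$ be the center of the ball in (c), and let $x'$ be the point of norm $\lambda$ on the segment from $o$ to $x$. The set $\operatorname{conv}(\{x\}\cup Z)$ contains the balls of radius $r/2$ about $o$ and $(o+x')/2$. It therefore contains a tube, and so an arrival $y$ as in (d). The points of $Z$ are evaluated and are better than $y$. If $y$ was evaluated, it excludes $x$.

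Otherwise $y$ was excluded by an earlier point $y'$. By (a) and (2.2), $y'\notin K$, so the points of $Z$ are also better than $y'$. Since

$$y'\in\operatorname{conv}(\{y\}\cup Z_{y'})\subset\operatorname{conv}(\{x\}\cup Z\cup Z_{y'}),$$

the point $y'$ excludes $x$.

Let $F_j$ be the event that (a) holds but the trial fails. We can make its conditional probability, given the arrivals up to time $t_j/2$, at most $\Lambda^{-6}$, by making each of three contributions at most $\Lambda^{-6}/3$.

First, the number of arrivals in $K$ during $(t_j,\Lambda t_j/2]$ is Poisson with mean $\alpha(\Lambda/2-1)$. This disposes of (b) when $\Lambda$ is large.

Second, under (a) the last $d$ points of $Z$ are independent and uniform in $K$. Each lies within distance $\delta$ of the affine hull of its predecessors with probability $O_d(\delta)$. If none does, the simplex has Lebesgue measure at least $\delta^d/d!$ and diameter at most $2d$, which bounds its inradius from below. This disposes of (c) when $r$ is small.

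Third, (d) fails with probability at most

$$(9\lambda/r)^{2d}\exp\left(-\tfrac\alpha2\,(c_dr^{d-1}\lambda-1)\right),$$

which is small when $\lambda$ is large.

If the first $n$ trials all fail, then either (a) fails at least $4n/5$ times or $F_j$ occurs at least $n/5$ times. Apply (2.3) with $\omega=\Lambda^{3/4}$ in the first case, and successive conditioning in the second. For large $\Lambda$ the probability is at most

$$2^n\left[(e^2\Lambda^{-3/2})^{4n/5}+\Lambda^{-6n/5}\right]\le\Lambda^{-1.1n},\qquad n\ge1.$$

Let $\iota$ be the first index at which the trial succeeds or $v_\iota\ge1$. We have shown that

(2.4) *$P\{\iota\ge n\}\le\Lambda^{-1.1n}$, and the live set at time $t$ lies in the $\lambda$-fold dilate of $K_{v_\iota}$ about one of its points.*

Thus $EV(t)\le\lambda^dv_0\sum_n\Lambda^{-0.1n}=C/t$. Inserting this and $V\le1$ in (2.1), we obtain

**THEOREM 1.** *There is a constant $C_d$ such that, for every convex body $D\subset\mathbb R^d$ and every unimodal $f$ without plateaus, the search without guesses satisfies*

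$$E\sigma_\varepsilon\le C_d\log(e/\varepsilon),\qquad0<\varepsilon<1.$$

## 3. THE RATE AT A NONDEGENERATE MAXIMUM

Suppose that $f$ attains its maximum $M$ at an interior point, taken as origin, and that

$$f(x)=M-Q(x)+o(|x|^2),\qquad Q\text{ a positive definite quadratic form}.\tag{3.1}$$

Choose coordinates in which $Q$ is a multiple of $|x|^2$ and the unit ball $B$ has volume 1.

Consider also the model search for $-|x|$, with Poisson arrivals on all of $\mathbb R^d$. It is well defined, because whether $x$ is live depends only on the finitely many arrivals in $|x|B$. Let $\pi(x)$ be the probability that $x$ is live at time 1, and put

$$\gamma_d=\int_{\mathbb R^d}\pi(x)\,dx.$$

Let $\pi_t(x)$ be the probability that $t^{-1/d}x$ is live at time $t$ in the search for $f$. Rescale space by $t^{1/d}$ and time by $1/t$, so that the two searches use the same arrivals. For large $t$, all points at least as good as $x$ lie in $2|x|B$. Almost surely $f$ eventually orders $x$ and the arrivals in that ball by their norms. Hence $\pi_t(x)\to\pi(x)$.

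By (3.1) and convexity, $K_v\subset C_fv^{1/d}B$ for all $v$. So (2.4) gives $\pi_t(x)\le\min(1,C_f'|x|^{-1.1d})$, and by dominated convergence $tEV(t)\to\gamma_d<\infty$. Also, for $t\le\delta/\varepsilon$ and any $r$,

$$t\,E[V(t);\tau>t]\ge\int_{rB}\pi_t(x)\,dx-\delta r^d.$$

Use both facts in (2.1), and let $\varepsilon\to0$, then $\delta\to0$, then $r\to\infty$. The result is

$$E\sigma_\varepsilon\sim\gamma_d\log(1/\varepsilon).\tag{3.2}$$

We now estimate $\gamma_d$ for large $d$, working in the model search. Half-spaces will be used to estimate random convex hulls, in the manner of Dyer, Füredi and McDiarmid [8].

*The lower bound.* Fix $w$ with $|w|=r$. Suppose that $|y|<r$ and $y\in\operatorname{conv}(\{w\}\cup Z)$, where all points of $Z$ have norm less than $|y|$. Let $p$ be the point nearest the origin on the line through $w$ and $y$. Beyond $y$, this line meets $\operatorname{conv}Z$, so $y$ lies between $w$ and $p$. Write

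$$h=|p|=r\sin\theta,\qquad a=|y-p|.$$

The distance of $y$ from the axis $\mathbb Rw$ is then

$$b=(r\cos\theta-a)\sin\theta.$$

The line lies in the set $\langle\cdot,p\rangle=h^2$, so some $z\in Z$ has $\langle z,p\rangle\ge h^2$. This point satisfies

$$|z|\ge h,\qquad|z-p|^2\le|y|^2-h^2=a^2.\tag{3.3}$$

For given $y$, an arrival $z$ satisfying (3.3) exists with probability at most $\min(1,a)^d$. We integrate over $y$ by Mecke's formula, which says that the expectation of a sum over arrivals is the integral of the expectation with one arrival added. In cylindrical coordinates the volume element is at most $d^2b^{d-2}\,db\,dy_1$. Therefore

$$1-\pi(w)\le2r^2d^2q(r)^{d-2},\qquad q(r)=\max_{\theta,a}\,(r\cos\theta-a)\sin\theta\,\min(1,a),\tag{3.4}$$

where $0\le\theta\le\pi/2$ and $0\le a\le r\cos\theta$.

With $L=r\cos\theta$, the maximum of $(L-a)\min(1,a)$ is $L^2/4$ if $L\le2$, and is $L-1\le L^2/4$ otherwise. It follows first that

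$$q(r)\le r^2/(6\sqrt3).\tag{3.5}$$

It follows also that $q(r)<1$ whenever $r$ is less than

$$R=\min_\theta\frac{1+\sin\theta}{\sin\theta\cos\theta}.$$

With $u=\sin\theta$, the square of this quotient is $(1+u)/(u^2(1-u))$. Its minimum is at $u^2+u=1$ and equals $\varphi^5$. So $R=\varphi^{5/2}$. Since $q$ increases, (3.4) gives $\gamma_d\ge(1-o(1))r^d$ for every $r<R$.

*One trial.* For the upper bound, let $\rho,s,R_0$ be constants with

$$\rho^2+1<s^2,\qquad\Big(\sqrt{R_0^2-\rho^2}-1\Big)\rho>R_0.\tag{3.6}$$

We use two choices, each with a number $\kappa$:

| type | $\rho$ | $s$ | $R_0$ | $\kappa$ |
|---|---|---|---|---|
| I | $\varphi^{3/2}$ | $2.3$ | any $R_1\in(R,6)$ | $0.51$ |
| II | $1.24$ | $1.6$ | $6$ | $0.25$ |

For type I, the second inequality of (3.6) becomes an equality at $R_0=R$ and holds beyond it. Let $G=\{\frac12<|z|\le s\}$. We claim that for large $d$:

(3.7) *If $|x|\ge R_0$, there is an event of probability at most $\kappa^d$, determined by the arrivals in $G$ up to time 1, outside which either $x$ is excluded at time 1 or $B$ has received more than $d$ arrivals.*

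Call $w\in G$ *suspect* if some arrival $y$ with $1<|y|<|w|$ lies in the convex hull of $w$, the ball $\frac12B$, and the arrivals in $G$ of norm less than $|y|$. If $B$ has at most $d$ arrivals, then by (2.2) every arrival in $G$ that is not suspect is evaluated.

Repeat the derivation of (3.4). If $h>\frac12$, the point $z$ in (3.3) must be an arrival, and the same estimate applies. If $h\le\frac12$, then $a\ge\sqrt3/2$, and so $b\le\frac12(1-\sqrt3/(2s))$. With (3.5), a fixed point of $G$ is suspect with probability at most

$$\psi=2s^2d^2\max\left\{\frac{s^2}{6\sqrt3},\ \frac12-\frac{\sqrt3}{4s}\right\}^{d-2}=o(\kappa^d).$$

Put $x_0=R_0x/|x|$. On a tangent segment from $x_0$ to $\rho B$, consider the point at distance 1 from the point of contact. Its norm is $\sqrt{\rho^2+1}$, and by (3.6) its distance from the axis $\mathbb Rx$ exceeds 1. By continuity we can fix $\delta>0$ and $s'$, with $\rho^2+(1+\delta)^2<s'^2<s^2$, so that the plane section of the body of revolution

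$$Y=\operatorname{conv}(\{x_0\}\cup\rho B)\cap\{s'<|y|\le s\}$$

contains a fixed disc at distance greater than 1 from the axis. The volume of $Y$ therefore grows exponentially with $d$.

For $|p|\le\rho$ let

$$W_p=\{z:\ |z-p|\le1+\delta,\ \tfrac12<|z|\le s'\}.$$

This is the ball of radius $1+\delta$ about $p$, less part of $\frac12B$ and part of a cap at a fixed distance from its center. Uniformly in $p$, its volume is $n=(1-o(1))(1+\delta)^d$, and every closed half-space containing $p$ contains a fraction at least $\frac12-o(1)$ of it.

The Vapnik–Chervonenkis inequality states that, for $k$ independent points with a common law, some half-space has frequency more than $\eta$ from its probability with chance at most $8(k+1)^{d+1}e^{-k\eta^2/32}$. So, except with doubly exponentially small probability, each closed half-space containing $p$ contains at least $n/4$ arrivals of $W_p$. The expected number of suspect arrivals in $W_p$ is at most $n\psi$. Hence, except with probability $4\psi+o(\kappa^d)$, the point $p$ lies in the convex hull of the arrivals in $W_p$ that are not suspect. This event depends only on arrivals of norm at most $s'$.

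Except with doubly exponentially small probability, $Y$ receives an arrival. Let $y$ be the first. Conditioning on its position and time only deletes earlier arrivals from $Y$, so $y$ is suspect with probability at most $\psi$. It lies on a segment from $x_0$ to a point $p\in\rho B$, and $p$ is independent of the arrivals of norm at most $s'$.

Apply the preceding estimate to $p$ and to the origin. Outside an event of probability $9\psi+o(\kappa^d)$, the point $y$ is not suspect, and both $0$ and $p$ lie in the convex hull of better arrivals that are not suspect. Since $y\in\operatorname{conv}\{x,0,p\}$, this proves (3.7).

*The upper bound.* Let $u_j=3.2^j$. By scaling, (3.7) holds with lengths multiplied by $u_j$ and time by $u_j^{-d}\le1$. The annuli of type II at different scales are disjoint, and they remain disjoint if the outermost is replaced by one of type I. The corresponding exceptional events are therefore independent.

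The proof of (2.3) applies to the balls $u_jB$, with $\alpha=1$, $\Lambda=3.2^d$ and $\omega=d/2$. It shows that the last alternative in (3.7) occurs at all scales in a set $J$ with probability at most $\vartheta^{|J|}$, where $\vartheta=(2e/d)^d$.

If $x$ is live, then at each scale used either this alternative or the exceptional event occurs. Sum over $J$ and use $\min(\xi,\eta)\le\xi^{0.1}\eta^{0.9}$. This gives

$$\pi(x)\le\prod_j\left(\vartheta^{0.1}+\kappa_j^{0.9d}\right).$$

For large $d$, a factor is at most $0.55^d$ for type I and $0.3^d$ for type II.

If $R_1u_j\le|x|<6u_j$, use type II at the scales below $u_j$ and type I at $u_j$. These points contribute at most

$$(6u_j\cdot0.55\cdot0.3^j)^d=(3.3\cdot0.96^j)^d$$

to $\gamma_d$. If $6u_j\le|x|<R_1u_{j+1}$, use type II at $u_0,\dots,u_j$. These points contribute at most $(R_1\cdot0.96^{j+1})^d$. The ball $R_1B$ contributes at most $R_1^d$. Since $3.3<R_1$, we get $\gamma_d\le3R_1^d$ for large $d$. Letting $R_1$ decrease to $R$, we have

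**THEOREM 2.** *There is a constant $\gamma_d$, depending only on $d$, with the following property. If $f$ is unimodal, has no plateaus, and has an interior maximum satisfying (3.1), then the search without guesses has $E\sigma_\varepsilon\sim\gamma_d\log(1/\varepsilon)$ as $\varepsilon\to0$. Moreover,*

$$\lim_{d\to\infty}\gamma_d^{1/d}=\left(\frac{1+\sqrt5}{2}\right)^{5/2}.$$

## 4. THE EFFECT OF GUESSING

We now allow finitely many guesses before each draw.

*Dimensions one and two.* Let $d=2$ and $L=\log(e/\varepsilon)$. By an affine map, assume that $D$ has area 1 and diameter at most 3. Consider a moment just before a draw other than the first, when $K_\varepsilon$ has not been reached. Let $V$ be the live area and $w$ the area of $\{f>T\}$, so that $V\ge w\ge\varepsilon$. Place the origin at a best evaluated point. By (1.1) the live set is star-shaped about it, apart from finitely many points.

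The directions in which its radius is less than $\sqrt V/3$ carry area less than $V/2$. Sort the others by quadrant and by dyadic range of the radius; there are $O(L)$ classes. After a rotation, the live set therefore contains almost all of a set

$$\{t(1,\xi):\ \xi\in\Xi,\ 0<t<7h\},\qquad\Xi\subset[-1,1],$$

of area at least $cV/L$. In particular $|\Xi|\ge c'\varepsilon/L$.

Choose intervals $J_0\subset\dots\subset J_n\subset[-1,1]$ such that $J_i$ leaves the fraction $(n-i)/(4n)$ of $\Xi$ on each side. Then $|J_0|\ge|\Xi|/2$. With $n=\lceil CL\rceil$ and $C$ large, some $i$ has $|J_{i+2}|\le2|J_i|$.

Let $P_+$ and $P_-$ consist of the points with $3h<t<4h$ and with $\xi$ in the right and left parts of $\Xi\cap(J_{i+1}\setminus J_i)$. Define $Q_\pm$ likewise, with $6h<t<7h$ and $J_{i+2}\setminus J_{i+1}$. Each of the four sets has area at least $\eta V$, where $\eta=c''/L^2$.

Suppose that $z\in P_-$ and $y\in P_+$ are evaluated, with $f(y)<f(z)<T$. For $x\in Q_+$ we have $\xi_y=\mu\xi_x+(1-\mu)\xi_z$ with $\frac12\le\mu\le1$. So

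$$y=\mu\frac{t_y}{t_x}\,x+(1-\mu)\frac{t_y}{t_z}\,z,$$

and the coefficients have sum at most $\frac43(1-\mu/2)\le1$. Thus $y\in\operatorname{conv}\{x,z,0\}$, and all of $Q_+$ is excluded. If instead $f(z)<f(y)<T$, then $Q_-$ is excluded.

If $w\ge\eta V/4$, the next draw halves $w$ with probability at least $\eta/8$. Otherwise it falls in $P_-\cap\{f<T\}$ with probability at least $\eta/2$. Before the following draw, either area $\eta V/4$ has been excluded, or that draw has probability at least $\eta/2$ of falling in $P_+\cap\{f<T\}$. Here $T$ keeps its original value.

In every case, with probability at least $\eta^2/8$, two draws multiply $Vw$ by at most $1-\eta/4$. This product never increases, and it is at least $\varepsilon^2$ until $K_\varepsilon$ is reached. Hence

$$E\sigma_\varepsilon=O(L/\eta^3)=O(L^7).\tag{4.1}$$

For $d=1$, take the longer side of the live interval. A draw in its inner half with value below $T$ excludes the outer half. The same argument, with constant $\eta$, gives $O(L)$.

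*Dimension three and higher.* We shall use guesses to cut the live set into many thin cones in convex position, so that a draw in one tells nothing about the others.

Write points of $\mathbb R^{d-1}$ as $(p,s)$, with $p\in\mathbb R^{d-2}$. For a cube $I\subset\mathbb R^{d-2}$ with center $a$ and side $r$, define the affine function

$$g_I(p,s)=s-|p|^2+|p-a|^2.$$

The *cell* of $I$ is the parallelepiped $\{p\in I,\ |g_I|\le dr^2\}$. Its measure is $2dr^d$, and on it $|s-|p|^2|\le2dr^2$.

Fix a large integer $N$ and put $H=N^{d-2}$. The *children* of $I$ are obtained by dividing it into $H$ equal cubes and shrinking each about its center by the factor $3d$. The cell of a child lies in the cell of $I$, since on it $|g_I|\le2d(r/(3dN))^2+dr^2/4$. Starting from a unit cube, we obtain a tree of cells.

Suppose that neither of $I,J$ descends from the other. They then lie in distinct siblings, of side $\rho$ say, whose distance apart is at least $2d\rho$. Consequently

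$$g_I\ge4d^2\rho^2-2d\rho^2\ge2dr^2\quad\text{on the cell of }J.\tag{4.2}$$

Let $S\subset\mathbb R^{d-1}$ be a simplex containing the first cell in its interior. Let $g$ be an affine function whose maximum on $S$ is attained only at one vertex. Put

$$D=\{t(1,q):\ 0\le t\le1,\ q\in S\},\qquad f(t(1,q))=t\,(g(q)-\ell).$$

Then $D$ is a simplex and $f$ is linear. Choose $\ell$ so that $\{f>0\}$ has volume $\varepsilon$; this set is $K_\varepsilon$. For small $\varepsilon$ we have $g<\ell$ on the first cell.

The first guess is the origin. With $d$ further guesses we can *delete* a simplex $\Delta\subset S\cap\{g\le\ell\}$, that is, exclude the cone over it with an arbitrarily small error in volume. Shrink $\Delta$ slightly, let $q_1,\dots,q_d$ be its vertices, and put $e_i=(1,q_i)$. The guesses are

$$y=he_1,\qquad z_i=h(e_1-\theta e_i),\quad i=2,\dots,d.$$

For small $\theta>0$ and $h\le1$ they lie in $D$, and $f(y)<f(z_i)<0$. If at most $n_0$ deletions are planned, use $h=\zeta^{n_0+1-j}$ in the $j$-th. For small $\zeta$, every guess is then worse than the guesses of earlier deletions.

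The set excluded by $y$ is $y+\operatorname{cone}\{y-z:z\in Z_y\}$, intersected with $D$. Provided that all draws are worse than all guesses, its generating directions are $e_1,\dots,e_d$ and vectors $e_1+O(\zeta)$. As $\zeta\to0$, it converges in volume to the cone over the shrunken simplex. The cone excluded by $z_i$ has at most $d-1$ limiting generators, all in the open half-space $\{f<0\}$, so its volume tends to 0. The deletion thus works as described.

The guessing rule is as follows. First delete all of $S\cap\{g\le\ell\}$ outside the first cell. Then repeat this round:

1. Take a surviving cell of the lowest generation, and replace it by its children by deleting the rest of it.
2. Make a draw.
3. Delete the surviving cell in whose cone the draw fell.

Each region deleted is a union of a number of simplices bounded in terms of $d$ and $N$. So at most $m=m(d,N)$ guesses precede each draw.

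At the $k$-th draw at least $k$ cells survive. Let $k_j$ be the number of rounds completed before a cell of generation $j$ is first replaced, so that $k_1=1$. At that time all $1+k_j(H-2)$ survivors have generation $j$, and each round removes at most two of them. Hence $k_{j+1}\ge k_jH/2$. At the $k$-th draw, therefore, no generation exceeds $2+\log_{H/2}k$. The cones over the surviving cells have total volume at least

$$c\,k^{1-\chi},\qquad\chi=\frac{d\log(3dN)}{\log(H/2)},\tag{4.3}$$

where $c>0$ does not depend on $\varepsilon$.

Call a draw *regular* if it lies in the cone over a surviving cell and has $t\ge\sqrt\zeta$. Follow the rule for $n$ rounds, abandoning it at the first irregular draw. Only finitely many sequences of deletions can occur, so the errors can be made uniformly small. For small $\zeta$, regular draws are worse than all guesses, as required above.

A regular draw $y$ in the cone of $I$ never excludes a point in the cone of a cell that survives afterwards. To see this, consider the linear function

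$$t(1,q)\mapsto t\,(2dr^2-g_I(q)).$$

It is at least $dr^2\sqrt\zeta$ at $y$, and it is $O(\zeta)$ at the guesses. By (4.2) it is nonpositive at all other regular draws and on the cones of those surviving cells. So (1.1) is impossible for small $\zeta$.

As long as the draws are regular, then, the live set consists of $K_\varepsilon$ and the surviving cones, up to an arbitrarily small volume. By (4.3), the $k$-th draw is irregular with conditional probability at most $C\varepsilon k^{\chi-1}$. No guess and no regular draw lies in $K_\varepsilon$. Therefore

$$P\{\sigma_\varepsilon\le n\}\le C\varepsilon n^\chi.$$

As $N\to\infty$, $\chi\to d/(d-2)$. Given $\beta<1-2/d$, choose $N$ with $\beta\chi<1$ and take $n=\lfloor\varepsilon^{-\beta}\rfloor$. Together with (4.1), this gives

**THEOREM 3.** *If $d\le2$, then $E\sigma_\varepsilon\le C\log^7(e/\varepsilon)$, with an absolute constant $C$, for every convex body, every unimodal $f$ without plateaus, and every guessing rule.*

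*If $d\ge3$ and $0<\beta<1-2/d$, there are a simplex $D\subset\mathbb R^d$ and an integer $m$ with the following property. For each small $\varepsilon$ one can choose a linear function $f$, and a rule making at most $m$ guesses before each draw, so that*

$$P\{\sigma_\varepsilon>\varepsilon^{-\beta}\}\to1\qquad(\varepsilon\to0).$$

*Thus guessing can make the worst-case cost polynomial in $1/\varepsilon$ if and only if $d\ge3$.*

## 5. CONCERNING THE SHARPNESS OF THE RESULTS

By Theorem 2, the logarithm in Theorem 1 cannot be improved, and $C_d$ must grow at least like $(\varphi^{5/2}-o(1))^d$. We have not shown that an exponential $C_d$ suffices for every unimodal function. All our bounds count evaluations only, and ignore the work of producing a draw.

The function in the second part of Theorem 3 depends on $\varepsilon$. Since Theorem 1 is uniform in $f$, the same function would be searched in $O(\log(1/\varepsilon))$ expected draws if the guessed values were ignored. Those values are correct, and they exclude only points that cannot be maxima. They do harm because values at the excluded points would have been informative.

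For $d\ge3$, the worst exponent that guessing can produce lies between $1-2/d$ and the exponent 1 of blind search. We have not determined it. Nor do we claim that the exponent 7 in (4.1) is best possible.

---

[1] E. W. Barankin, *Stochastic search for the maximum of a function*, NBS Report 2751, 1953.

[2] C. Malherbe and N. Vayatis, *A ranking approach to global optimization*, arXiv:1603.04381, Theorems 14 and 17; conference version with E. Contal, ICML 2016.

[3] Z. B. Zabinsky and R. L. Smith, *Pure adaptive search in global optimization*, Mathematical Programming 53 (1992).

[4] C. Malherbe and N. Vayatis, *Global optimization of Lipschitz functions*, arXiv:1703.02628, Theorem 15.

[5] D. M. Kane, S. Lovett, S. Moran and J. Zhang, *Active classification with comparison queries*, FOCS 2017.

[6] K. G. Jamieson, R. D. Nowak and B. Recht, *Query complexity of derivative-free optimization*, arXiv:1209.2434; D. Golovin et al., *Gradientless descent*, arXiv:1911.06317.

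[7] A. Blum and J. Spencer, *Coloring random and semi-random k-colorable graphs*, Journal of Algorithms 19 (1995).

[8] M. E. Dyer, Z. Füredi and C. McDiarmid, *Volumes spanned by random points in the hypercube*, Random Structures and Algorithms 3 (1992).
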